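# THE SHARP GROWTH EXPONENT OF PLANAR HARMONIC FUNCTIONS APPROXIMABLE BY WIDTH-TWO NETWORKS WITH MONOTONIC ACTIVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks with a continuous, monotonic activation and width at most the input dimension obey a maximum principle, as harmonic functions do (Beise & Dias Da Cruz, 2020). We show that in dimension two the harmonic functions they can approximate are nevertheless very rigid. If a harmonic function $h$ on the unit disc is a locally uniform limit of such networks, of any depths, then $|h(z)-h(0)|\le C\|\nabla h(0)\|(1-|z|)^{-3}$, and its $k$-th coefficient has modulus at most $C\|\nabla h(0)\|k^2$. Here $C$ is an absolute constant, and a limit of ReLU networks attains both exponents. The proof also applies to the coordinates of injective harmonic maps. It thereby gives the coefficient bounds conjectured by Clunie and Sheil-Small, up to an absolute constant factor.

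## 1 INTRODUCTION

Deep ReLU networks approximate all continuous real functions on compact sets once their width exceeds the input dimension (Hanin & Sellke, 2017). At smaller width this fails. Beise & Dias Da Cruz (2020) trace the failure to a maximum principle, which they compare with the one for harmonic functions. Harmonic functions therefore test how much the maximum principle explains: any obstruction to approximating them must have another cause.

In this work we use a stronger principle and determine the exact order of growth that it permits for harmonic functions of two variables. For instance, $\operatorname{Re}(1-z)^{-3}$ is a limit of width-two ReLU networks on the unit disc. For $\nu>3$, no continuous, monotonic activation achieves this for $\operatorname{Re}(1-z)^{-\nu}$.

We use the following notation. A network function $F:\mathbb R^{n_0}\to\mathbb R$ has the form
$$F=W_L(A_{L-1}\circ\dots\circ A_1)+b_L,\qquad A_j(x)=\sigma(W_jx+b_j),$$
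with $\sigma$ applied componentwise. The set $\mathcal{NN}_\sigma(n)$ consists of those with at most $n$ neurons per layer and arbitrary depth. For a continuous function $f$ on an open convex set $U\subset\mathbb R^{n_0}$, $n_0\ge2$, put
$$\mathcal E_\sigma(f)=\sup_{K\subset U\text{ compact}}\ \inf_{F\in\mathcal{NN}_\sigma(n_0)}\ \max_K|F-f|.$$
Thus $\mathcal E_\sigma(f)=0$ means that $f$ is a locally uniform limit of networks of width $n_0$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D$ for the open unit disc.

## 2 RELATED WORK

The lower bounds of Hanin & Sellke (2017) and Johnson (2018) rest on level sets that enclose a region. They say nothing about targets that satisfy the maximum principle. Ren & Lim (2026) show that narrow networks with monotonic activation cannot separate closed manifolds with non-zero linking number. In the plane, linking again means enclosure. On the positive side, Hwang (2023) approximates diffeomorphisms by leaky ReLU networks of width $n_0$. We know of no earlier growth or coefficient bounds for harmonic limits of narrow networks.

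Our results also bear on a problem in function theory. Let $S_H^0$ be the class of injective harmonic maps on $\mathbb D$ of the form
$$f(z)=z+\sum_{k\ge2}a_kz^k+\overline{\sum_{k\ge2}b_kz^k}.$$
Clunie & Sheil-Small (1984) conjectured that
$$|a_k|\le\tfrac16(2k+1)(k+1),\qquad |b_k|\le\tfrac16(2k-1)(k-1).\tag{1}$$
Equality holds for their harmonic Koebe function, which grows like $(1-|z|)^{-3}$. The conjecture is known for several geometric subclasses (Duren, 2004). For the full class, Sheil-Small (1990) bounded the growth exponent in terms of the second coefficient. The best estimate of that coefficient known to us (Abu Muhanna et al., 2019) yields an exponent between 20 and 22.

Several of our tools are old. The degree argument of Section 3 is of the same kind as the linking argument. In the plane, it is the obstruction by crossing "caps" and "cups" known in graph drawing (Fulek, 2014). The length–area method and Littlewood's way of bounding coefficients are described in Hayman (1994). The new steps are Proposition 2 and the deformation of level curves in the proof of Theorem 2. Together they replace the usual hypothesis of bounded valence.

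We prove the following.

1. For continuous, monotonic activations, harmonic limits of width-two networks on $\mathbb D$ have growth exponent at most $3$ and coefficients $O(k^2)$. With any exponent above $3$, the growth bound extends to a lower bound on the approximation error of every harmonic function on $\mathbb D$.
2. The exponents $3$ and $2$ are attained with ReLU activation.
3. The inequalities (1) hold on all of $S_H^0$ up to an absolute constant factor.

## 3 CROSSING PRINCIPLE

Let $p+q=n_0$, and let $\alpha:B^p\to U$ and $\beta:B^q\to U$ be continuous maps on closed balls. Put $\Sigma=\partial(B^p\times B^q)$. We say that $\alpha$ and $\beta$ *cross* if $(s,t)\mapsto\beta(t)-\alpha(s)$ has no zero on $\Sigma$ and has non-zero degree about $0$. Define
$$m(f)=\max\Big\{0,\ \sup_{\alpha,\beta\text{ cross}}\ \min_{(s,t)\in\Sigma}\big(f(\beta(t))-f(\alpha(s))\big)\Big\}.$$
We have $m(cf+c')=|c|\,m(f)$ for real $c\ne0$ and $c'$. Moreover, $m$ does not increase under restriction, and it is lower semicontinuous under locally uniform convergence.

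**Theorem 1** (Crossing Principle). *If $f$ is a coordinate of a continuous injection $U\to\mathbb R^{n_0}$, then $m(f)=0$. The same holds for every $f\in\mathcal{NN}_\sigma(n_0)$ with $\sigma$ continuous and monotonic. For such $\sigma$, every continuous $f$ satisfies $\mathcal E_\sigma(f)\ge m(f)/2$.*

The case $q=0$ contains the maximum principle on balls. We shall use the case $p=q=1$. If $m(h)=0$, then two planar paths cannot cross when
$$h(\text{both ends of }\alpha)<\min_\beta h,\qquad h(\text{both ends of }\beta)>\max_\alpha h.\tag{2}$$
In particular, they cannot meet transversally an odd number of times.

**Example 1.** *Let $h=\operatorname{Re}z^k$ on $\mathbb D$, with $k\ge2$. Let $\beta$ consist of the two radii of length $r<1$ at angles $0$ and $2\pi/k$, and $\alpha$ of those at angles $\pm\pi/k$. Their ends alternate on the circle, so they cross. On $\Sigma$ we have $h\circ\beta-h\circ\alpha\ge r^k$. Hence $m(h)\ge1$ and $\mathcal E_\sigma(h)\ge1/2$.*

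*Proof.* (Theorem 1) Let $\Phi$ be a continuous injection, and let $\alpha,\beta$ cross. For $(s,t)\in\Sigma$, slide $\beta(t)$ towards $\alpha(s)$ until their distance is a small fixed $\varepsilon$. Then translate the pair so that $\alpha(s)$ moves along a segment to a fixed point $x_0$. The two points remain distinct and stay in $U$. The local degree of $\Phi$ at $x_0$ is $\pm1$, so $\Phi\circ\alpha$ and $\Phi\circ\beta$ cross as well. Consequently no coordinate of $\Phi\circ\beta-\Phi\circ\alpha$ is positive throughout $\Sigma$.

Given a network, pad its matrices to square ones and perturb them to be invertible. Replace $\sigma(t)$ by the strictly monotonic function $\sigma(t)\pm\varepsilon t$. This exhibits the network as a locally uniform limit of coordinates of injections, so $m$ vanishes on it. Finally, a uniform error $\varepsilon$ changes each difference in the definition of $m$ by at most $2\varepsilon$. $\square$

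The proof also shows that $m$ is invariant under homeomorphisms between open convex sets.

## 4 HARMONIC FUNCTIONS

Write a harmonic function on $\mathbb D$ as $h=\operatorname{Re}g$, where $g=\sum c_kz^k$ is holomorphic. Then $|c_1|=\|\nabla h(0)\|$.

**Theorem 2.** *Suppose that $m(h)=0$. This holds in particular if $\mathcal E_\sigma(h)=0$ for some continuous, monotonic $\sigma$. Then, for all $R>0$, $z\in\mathbb D$ and $k\ge1$,*
$$\operatorname{area}\{|g-c_0|>R\}\le2\pi e^2\,(|c_1|/R)^{2/3},\tag{3}$$
$$|g(z)-c_0|\le512\,|c_1|\,(1-|z|)^{-3},\tag{4}$$
$$|c_k|\le500\,|c_1|\,(k+2)(k+3).\tag{5}$$

**Corollary 1.** *A harmonic function $h$ on $\mathbb R^2$ with $m(h)=0$ is affine. Hence, for continuous, monotonic $\sigma$, no other harmonic function on $\mathbb R^2$ is a locally uniform limit of functions in $\mathcal{NN}_\sigma(2)$.*

*Proof.* Apply (5) to $g(\rho z)$ and let $\rho\to\infty$. $\square$

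**Corollary 2.** *Every $f\in S_H^0$ satisfies*
$$|f(z)|\le512(1-|z|)^{-3},\qquad |a_k|+|b_k|\le500(k+2)(k+3).$$

*Proof.* Write $f=H+\overline G$ as in Section 2. For $|\lambda|=1$, the function $\operatorname{Re}(\lambda H+\bar\lambda G)$ is a coordinate of the injection $\lambda f$. Apply Theorems 1 and 2, with $|c_1|=1$, and maximize over $\lambda$. $\square$

The growth bound also has a version for approximation with non-zero error. Its proof is in the appendix.

**Corollary 3.** *For every $\nu>3$ there is $c_\nu>0$ such that, for every continuous, monotonic $\sigma$ and every harmonic $h$ on $\mathbb D$,*
$$\mathcal E_\sigma(h)\ge c_\nu\sup_{z\in\mathbb D}(1-|z|)^\nu|h(z)-h(0)|-\|\nabla h(0)\|.$$

Three propositions prepare the proof of Theorem 2.

**Proposition 1.** *If $m(h)=0$ and $g$ is not constant, then $g'$ has no zeros.*

*Proof.* Near a zero $z_0$ of $g'$ we have $g=g(z_0)+\zeta^k$ in a conformal coordinate $\zeta$, with $k\ge2$. Example 1 then gives $m(h)>0$. $\square$

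For the next two propositions, assume that $m(h)=0$, $g(0)=0$ and $g$ is not constant. Boundaries are taken relative to $\mathbb D$. A *crosscut* is a simple curve that leaves every compact subset of $\mathbb D$ at both ends.

Let $D_R$ be the component of $\{|g|<R\}$ that contains $0$. By the maximum modulus principle it is simply connected. Its boundary consists of smooth level curves of $|g|$, each of which is a closed curve or a crosscut.

The key observation is that a single long boundary curve constrains $g$ on all of $D_R$.

**Proposition 2.** *Suppose that a crosscut $\Gamma\subset\partial D_R$ has $\int_\Gamma|g'||dz|>3\pi R$. Then there is $P$ with $0<|P|<R$ such that $g\ne P$ on $D_R$, and a continuous branch of $\arg(g-P)$ maps $D_R$ into an open interval of length $3\pi$.*

*Proof.* Along $\Gamma$, the argument of $g$ is strictly monotonic and passes three consecutive multiples of $\pi$. After replacing $g$ by $-g$ if necessary, there is an injective path $\gamma:[0,2\pi]\to\Gamma$ with $g(\gamma(\phi))=Re^{i\phi}$.

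*Choice of $P$.* Put $S_t=\{|w|\le R,\ \operatorname{Re}w<t\}$. Let $t\in(-R,R]$ be the largest number for which there is a continuous $\varphi:S_t\to\mathbb D$ with $g\circ\varphi=\mathrm{id}$ and $\varphi(-R)=\gamma(\pi)$. Since $g$ is locally invertible, such lifts exist for $t$ near $-R$ and are unique. On the circle, $\varphi$ follows $\gamma$.

Suppose that $w_j\to w$ and $\varphi(w_j)$ converges in $\mathbb D$. Since $S_t$ is convex, uniqueness of lifts shows that $\varphi$ agrees near $w$ with a local inverse of $g$. We then say that $\varphi$ *extends at* $w$.

If $t=R$, then $\varphi$ would extend at $R$ with both values $\gamma(0)\ne\gamma(2\pi)$. Hence $t<R$. The map $\varphi$ extends at both ends of the chord $\operatorname{Re}w=t$. If it extended at every point of this chord, compactness would allow a larger $t$. So it fails to extend at some $P$ with $\operatorname{Re}P=t$ and $|P|<R$.

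*Only one sheet lies below the level $t$.* For $\tau\le t$ let $V_\tau=\varphi(S_\tau^\circ)$, where $S_\tau^\circ$ is the interior. This is a subset of $D_R$. We claim that
$$D_R\cap\{h<t\}=V_t.\tag{6}$$
Suppose that $a\in D_R\setminus V_t$ has $h(a)<t$, and choose $\tau\in(h(a),t)$. The boundary of $V_\tau$ within $D_R$ is the lift $\chi$ of the open chord $\operatorname{Re}w=\tau$. Let $\alpha$ be a path in $D_R$ from $a$ to a point of $V_\tau$, transversal to $\chi$. It meets $\chi$ an odd number of times.

Prolong the chord at both ends to the circle $|w|=R+\delta$. Continue from each end along this circle, with increasing real part, to the point $R+\delta$. For small $\delta>0$ the whole path lifts to a path $\beta$ containing $\chi$, because $g$ has local inverses along the compact arc $\gamma$.

The path $\beta$ meets $D_R$ only in $\chi$, so it crosses $\alpha$. We have $h\ge\tau$ on $\beta$ and $h=R+\delta$ at its ends. We have $h<R$ on $\alpha$ and $h<\tau$ at its ends. Thus (2) holds, which contradicts $m(h)=0$ and proves (6).

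*The argument.* If $g(z)=P$ for some $z\in D_R$, then (6) makes $z$ a limit of points of $V_t$, so $\varphi$ would extend at $P$. Hence $g$ omits $P$ on $D_R$, and in particular $P\ne0$.

Choose the branch of $\arg(g-P)$ that lies in $(\pi/2,3\pi/2)$ on $V_t$. Its range on $D_R$ is an open interval. By (6), this interval misses $(5\pi/2,7\pi/2)$ and $(-3\pi/2,-\pi/2)$. It is therefore contained in $(-\pi/2,5\pi/2)$. $\square$

For the length–area estimate, give $\mathbb D$ the metric $\varrho|dz|$ with $\varrho=2/(1+|z|^2)$. This makes it a unit hemisphere with pole $0$. For open $E\subset\mathbb D$, let $a(E)$ be the spherical area of $\mathbb D\setminus E$. Set
$$\psi(x)=\begin{cases}x(2\pi-x),&0\le x\le\pi,\\ \pi^2,&x\ge\pi,\end{cases}\qquad T(E)=3\pi\int_{a(E)}^{2\pi}\frac{dx}{\psi(x)}.$$
Then $T$ increases with $E$, and direct integration gives
$$0\le T(E)\le3+\tfrac32\log\big(2\pi/a(E)\big).\tag{7}$$

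**Proposition 3.** *Let $v$ be continuous on an open subset of $\mathbb D$ containing $0$, with $v(0)=0$. Let $I\subset(0,\infty)$ be an open interval. Assume that $v$ is $C^1$ with $\|\nabla v\|=|g'|$ on $v^{-1}(I)$, and that $\{v\le s\}$ is closed in $\mathbb D$ for $s\in I$.*

*Let $E_s$ be the component of $\{v<s\}$ containing $0$. Call $s\in I$ "short" if every boundary curve $\Gamma$ of $E_s$ is a crosscut with $\int_\Gamma|g'||dz|\le3\pi s$. Then, on any interval where $T(E_s)$ is finite,*
$$\frac d{ds}T(E_s)\ge\frac1s\quad\text{for almost every short }s.$$

*Proof.* Consider a crosscut of spherical length $\ell$ that cuts off from $0$ a region of area $x$. We claim that $\ell^2\ge\psi(x)$. This is clear if $\ell\ge\pi$.

Otherwise the crosscut has endpoints $p,p'$ on the equator. The distances from any of its points $y$ to $p$ and $p'$ add up to less than $\pi$, so $\langle y,p+p'\rangle>0$. The half of the hemisphere where $\langle y,p+p'\rangle\le0$ thus misses the crosscut, and it contains the pole. Hence $x\le\pi$. Reflecting in the equator and applying the spherical isoperimetric inequality gives $(2\ell)^2\ge2x(4\pi-2x)$, as claimed.

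Now let $s$ be short. Let the boundary curves of $E_s$ have lengths $\ell_j$ and cut off areas $x_j$. These regions and curves cover $\mathbb D\setminus E_s$. The function $\psi$ is non-decreasing and concave with $\psi(0)=0$, hence subadditive. The Cauchy–Schwarz inequality on each curve gives
$$J(s):=\int_{\partial E_s}\frac{\varrho^2}{|g'|}|dz|\ge\sum_j\frac{\ell_j^2}{3\pi s}\ge\sum_j\frac{\psi(x_j)}{3\pi s}\ge\frac{\psi(a(E_s))}{3\pi s}.$$
For $s<s''<s'$, the set $\partial E_{s''}$ lies in $E_{s'}\setminus E_s$. The coarea formula therefore gives $a(E_s)-a(E_{s'})\ge\int_s^{s'}J$. So $-\frac d{ds}a(E_s)\ge J(s)$ almost everywhere, and the chain rule completes the proof. $\square$

*Proof.* (Theorem 2) Constant functions are trivial. By Proposition 1 we may therefore normalize to $g(0)=0$ and $|g'(0)|=1$.

*Step 1: for $R>1$, all boundary curves of $D_R$ are crosscuts.* A closed boundary curve would have $D_R$ as its interior. Then $g$ would be a proper unbranched map of $D_R$ onto $\{|w|<R\}$, hence a bijection. The Schwarz lemma for its inverse would give $R\le1$.

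*Step 2: if $R>1$ is not short for $v=|g|$, there is $\rho\in(0,R)$ with*
$$T(D_R)\ge T(D_\rho)+\log(R/\rho).\tag{8}$$
We may assume $T(D_R)<\infty$. Take $P$ from Proposition 2, and put $\rho=|P|$ and $\zeta=1-g/P$. Let $\vartheta=\arg\zeta$ on $D_R$, with $\vartheta(0)=0$. Its values lie in an interval $(b-3\pi,b)$. After replacing $\zeta$ by $\bar\zeta$ if necessary, we have $0<b\le3\pi/2$. Define on $D_R$
$$v=\begin{cases}\rho\,|\zeta-1|=|g|,&\vartheta\ge-\pi,\\ \rho\,(1+|\zeta|)=\rho+|g-P|,&\vartheta\le-\pi.\end{cases}$$
The two expressions and their gradients agree where $\vartheta=-\pi$. Since also $v\ge|g|$, Proposition 3 applies with $I=(\rho,R)$. On $D_\rho$ we have $|\zeta-1|<1$, hence $|\vartheta|<\pi/2$ and $v=|g|$. Thus $D_\rho\subset E_s\subset D_R$ for $s\in I$.

We show that every $s\in I$ is short for this $v$. On $\{v=s\}$,
$$|\zeta|=\begin{cases}\cos\vartheta+\sqrt{(s/\rho)^2-\sin^2\vartheta},&\vartheta\ge-\pi,\\ s/\rho-1,&\vartheta\le-\pi.\end{cases}$$
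This is a graph over $\vartheta$. Since $\zeta$ is locally injective, $\vartheta$ is strictly monotonic along each level curve $\Gamma$. So $\Gamma$ is a crosscut and traverses the graph at most once.

On the first part of the graph, $g$ moves along a circle of radius $s$, and
$$\arg(\zeta-1)=\vartheta+\arcsin\big((\rho/s)\sin\vartheta\big).$$
On the second part, $g$ moves along a circle of radius $s-\rho$, through an angle of at most $2\pi-b$. Using $|\arcsin x|\le\pi|x|/2$, we obtain
$$\begin{aligned}\int_\Gamma|g'||dz|&\le s\Big(\pi+b+\arcsin\frac{\rho\sin b}s\Big)+(s-\rho)(2\pi-b)\\&\le3\pi s+\frac\pi2\rho-(2\pi-b)\rho\ \le\ 3\pi s.\end{aligned}$$
Integrating the inequality of Proposition 3 over $I$ gives (8).

*Step 3: $T(D_R)\ge\log R$ for all $R>1$.* Assume $T(D_R)<\infty$ and fix $c\in(0,1)$. On $[1,R]$ put
$$u(s)=T(D_s)-c\log s,\qquad \underline u(s)=\min\Big\{0,\inf_{[1,s]}u\Big\}.$$
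For $s'>s$ we have $u(s')\ge u(s)-c\log(s'/s)$. Hence $\underline u$ is Lipschitz, and it is constant immediately to the right of every $s$ with $u(s)>\underline u(s)$.

This strict inequality holds almost everywhere. At almost every $s$ that is short for $|g|$, Proposition 3 gives $u'(s)>0$. At every $s$ that is not short, (8) gives $u(s)>u(\rho)$ if $\rho\ge1$, and $u(s)>0$ if $\rho<1$. Thus $\underline u$ is constant and equal to $\underline u(1)=0$. Now let $c\to1$.

*Step 4: the estimates.* Euclidean area is at most spherical area, so Step 3 and (7) give (3) for $R>1$. For $R\le1$ it is trivial.

Put $\delta=1-|z|$. The mean value inequality for the subharmonic function $|g|^{1/3}$, together with (3), gives
$$|g(z)|^{1/3}\le\frac1{\pi\delta^2}\int_0^\infty\min\{\pi\delta^2,\ 2\pi e^2x^{-2}\}\,dx=\frac{2\sqrt2\,e}\delta<\frac8\delta.$$
This is (4). For $r=1-\delta$, Cauchy's formula on circles, (3) and (4) give
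$$\frac{2\pi|c_k|r^{k+2}}{k+2}\le\iint_{|z|<r}|g|\le\int_0^{(8/\delta)^3}2\pi e^2R^{-2/3}\,dR=\frac{48\pi e^2}\delta.$$
Take $\delta=1/(k+3)$. Then $r^{k+2}\ge1/e$, and (5) follows from $24e^3<500$. $\square$

## 5 SHARPNESS

**Theorem 3.** *The function $h(z)=\operatorname{Re}(1-z)^{-3}$ is a locally uniform limit on $\mathbb D$ of functions in $\mathcal{NN}_{\mathrm{ReLU}}(2)$.*

Here $c_k=(k+1)(k+2)/2$, and the area in (3) is asymptotic to $\frac\pi2R^{-2/3}$. So no exponent in Theorem 2 can be improved, and Corollary 3 fails for $\nu<3$. The theorem carries over to leaky ReLU with slope in $(0,1)$, whose iterates converge to ReLU.

*Proof.* A *cut* fixes a closed half-plane and projects the rest of the plane onto its boundary line, along a fixed transversal direction. In suitable affine coordinates it is $(x,y)\mapsto(\mathrm{ReLU}(x),y)$. On compact sets, compositions of cuts are therefore realized by ReLU networks of width two.

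We work in the variable $1-z=re^{i\phi}$, so that $h=r^{-3}\cos3\phi$. For all small $\eta>0$, a given compact subset of $\mathbb D$ lies in
$$K=\{r_0\le r\le r_1,\ |\phi|\le\pi/2-\eta\},$$
with $r_0,r_1>0$ independent of $\eta$. Put $Q=(\sin3\eta)^{-1/3}$ and $\varepsilon=(Qr_0/2)^{-3}$.

Consider an outermost angular sector of the current image of $K$ on which $\cos3\phi\ne0$. A *sweep* moves its points along the level curves of $h$ onto its inner bounding ray and fixes the other points. Sweeps are uniform limits of compositions of cuts. To see this, subdivide the sector by rays and cut each ray onto the next, in the direction that preserves $h$. The resulting map is exact on the rays and linear between them.

We apply four operations. Below, $h$ always denotes the value at the original point.

1. Sweep $\pi/6+\eta\le\phi\le\pi/2-\eta$ onto the ray $\phi=\pi/6+\eta$. Use Cartesian coordinates with this ray as the positive $x$-axis and the rest of $K$ in $y<0$. A swept point lands at some $x\in(0,r_1]$ with $h=-(Qx)^{-3}$. For these points, $h<-\varepsilon$ exactly when $x<r_0/2$.

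2. For small $\kappa>0$, apply the cut
$$(x,y)\mapsto(x,y)+\mathrm{ReLU}\big(y+\kappa(2r_1-x)\big)\,(2/\kappa,\,1).$$
A swept point acquires the abscissa $4r_1-x$. The only other points that move lie in the wedge $|\phi-\pi/6|<\eta$. In this wedge $|h|\le\varepsilon$ and $x\ge r_0\cos2\eta>r_0/2$, and the new abscissa lies in $[x,4r_1-x]$.

3. Cut, parallel to the $y$-axis, onto the line containing the ray $\phi=\pi/6-\eta$. The swept points and the wedge land on this ray, at radius equal to their abscissa divided by $\cos2\eta$.

4. Perform the mirror images of operations 1–3 for negative angles. They fix the points already placed. Then sweep both halves of $|\phi|\le\pi/6-\eta$ onto the ray $\phi=0$.

Let $\xi$ be the final radius, and put
$$\xi_0=Qr_0/2,\qquad \xi_1=Q(4r_1-r_0/2)/\cos2\eta.$$
Points of the middle sector have $\xi=h^{-1/3}\le Qr_1$. Points with $h<-\varepsilon$ have $\xi=(4Qr_1-|h|^{-1/3})/\cos2\eta>\xi_1$. All remaining points have $|h|\le\varepsilon$ and $Qr_0\le\xi\le\xi_1$.

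Thus $h$ is a continuous function of $\xi$ outside $[\xi_0,\xi_1]$, and $|h|\le\varepsilon$ inside. Linear interpolation gives a continuous $G$ with $|G(\xi)-h|\le2\varepsilon$ on $K$. Width-two ReLU networks approximate every continuous function on a compact interval (Hanin & Sellke, 2017, Theorem 1), so they approximate $G$. Finally, $\varepsilon\to0$ as $\eta\to0$. $\square$

## 6 CONCLUSION

All harmonic functions satisfy the maximum principle. Yet width-two networks with continuous, monotonic activation approximate only the affine ones on the whole plane, and on the disc the largest possible growth exponent is exactly $3$. These statements are specific to two dimensions, since width-three ReLU networks approximate every continuous function of two variables.

We have not optimized the constants, and we do not prove (1) with its exact constants. We also leave open whether Corollary 3 holds for $\nu=3$.

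## A APPENDIX

### PROOF OF COROLLARY 3

*Proof.* Write $m(g)$ for $m(\operatorname{Re}g)$. By Theorem 1 we may assume that it is finite.

We first show that the functions with $g(0)=0$ and $|g'(0)|+m(g)\le1$ are uniformly bounded on each disc $|z|\le r<1$. Otherwise, rescaling gives functions $g_j$ with
$$g_j(0)=0,\qquad\max_{|z|\le r}|g_j|=1,\qquad g_j'(0)\to0,\qquad m(g_j)\to0.$$
Fix $r_1\in(r,1)$ and put $M_{j,k}=\max_{|z|\le r_1}(r_1-|z|)^k|g_j(z)|$. Suppose that, for some $k$, these numbers have a bounded subsequence. Then a subsequence of the $g_j$ converges locally uniformly on $|z|<r_1$. The limit is non-constant, has $m=0$ and has a critical point at $0$. This contradicts Proposition 1.

We may therefore choose $k_j\to\infty$ with $M_{j,k_j}>1$ for large $j$. A maximizer $z_j$ has $|g_j(z_j)|>1$, so $r<|z_j|<r_1$. Put
$$G_j(w)=\frac1{|g_j(z_j)|}\,g_j\Big(z_j+\frac{z_j}{|z_j|}\,\frac{r_1-|z_j|}{k_j}\,w\Big).$$
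Maximality gives $|G_j(w)|\le(1+o(1))e^{\operatorname{Re}w}$ locally uniformly on $\mathbb C$, and $|G_j(0)|=1$. By the theorems of Montel and Liouville, a subsequence converges to $\lambda e^w$ with $|\lambda|=1$. This limit has $m=0$, contradicting Corollary 1.

Next, (4) and Cauchy's estimate give an absolute constant $C$ such that
$$(1-|z|^2)|g'(z)|\le C(1-|z|)^{-3}\qquad\text{if }m(g)=0\text{ and }|g'(0)|\le1.\tag{9}$$
Choose $r\in(0,1)$ with $C+2\le(1-r)^{3-\nu}$. We claim that there is an $N$, independent of $g$, for which
$$\mu(z)=(1-|z|^2)|g'(z)|+N\,m(g)$$
satisfies $\mu(z)\le(1-r)^{-\nu}\mu(0)$ on $|z|\le r$. If not, take a counterexample for each integer $N\ge1$. By Proposition 1 we can normalize it to $g(0)=0$ and $\mu(0)=1$. By the first part, a subsequence converges locally uniformly, and (9) applies to the limit. Along this subsequence $\mu\le C(1-r)^{-3}+1+o(1)$ on $|z|\le r$, a contradiction.

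The quantity $\mu$ is invariant under automorphisms of $\mathbb D$. It therefore grows by a factor of at most $e^{\nu\tau}$ over any hyperbolic distance up to $\tau=\log\frac{1+r}{1-r}$. Iterating along a radius gives
$$\mu(z)\le e^{\nu\tau}\Big(\frac{1+|z|}{1-|z|}\Big)^\nu\mu(0).$$
Integrating $|g'|$ along the radius and using $m(g)\le2\mathcal E_\sigma(h)$, we obtain
$$|h(z)-h(0)|\le C_\nu\big(\|\nabla h(0)\|+\mathcal E_\sigma(h)\big)(1-|z|)^{-\nu},$$
with $C_\nu$ depending only on $\nu$. $\square$
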